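\documentclass[11pt]{article}
\usepackage[text={6.5in,8.5in},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\title{A Short Proof of the Variance Bound for\\ Randomized Graph Cluster Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized graph cluster randomization is a design for estimating the global average treatment effect under network interference. The main theorem of Ugander and Yin bounds the variance of the Horvitz--Thompson estimator under this design by $O(\dmax^2\kappa^4/n)$, where $\dmax$ is the maximum degree and $\kappa$ is the growth coefficient of the network. It is stated for both independent and complete randomization of the clusters.

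For independent randomization we give a half-page proof that uses no joint exposure probabilities. It improves $\kappa^4$ to $\kappa^2$, allows responses of either sign, and also gives the weighted versions of the theorem. For complete randomization, which Ugander and Yin define by pairing clusters in order of size, we show that the stated bound is false: the variance can diverge while the bound tends to zero. We prove a replacement, $O(\dmax^3\kappa^3/n)$, which for bounded $\kappa$ is sharp up to a logarithm.
\end{abstract}

\section{Introduction}

In an experiment on a network, the response of a unit may depend on how its neighbors are treated. The global average treatment effect (GATE) compares treating everyone with treating no one. Its Horvitz--Thompson (HT) estimator, $\hat\tau=\hat\mu(\one)-\hat\mu(\zero)$, uses the units whose whole neighborhood received the same treatment and weights each by the inverse probability of that event~\cite{AS}. Graph cluster randomization~\cite{UKBK} makes these events more likely by assigning treatment to clusters. The variance bound of~\cite{UKBK} is nevertheless exponential in the growth coefficient $\kappa$.

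Ugander and Yin~\cite{UY} removed the exponential by drawing the clustering at random, a design they call randomized graph cluster randomization (RGCR). For their 1-hop-max clustering, treatment probability $p$, and responses in $[0,\bar Y]$, their main theorem \cite[Section 4.1.4]{UY} states that\footnote{Throughout, we refer to the September 2020 arXiv version of~\cite{UY}. We have not compared it with the text of the journal version.}
\begin{equation}\label{eq:UY}
\Var[\hat\mu(\one)]\le \frac{\bar Y^2(\dmax+1)^2\kappa^4}{np},
\qquad
\Var[\hat\tau]\le \frac{2\bar Y^2(\dmax+1)^2\kappa^4}{n}\Big(\frac1p+\frac1{1-p}\Big),
\end{equation}
under both independent and complete randomization of the clusters. We give a short proof of a stronger bound in the independent case. We do not prove \eqref{eq:UY} in the complete case, because it is false there. For that case we give a counterexample and a corrected bound.

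\xhdr{One node at a time}
The proof in~\cite{UY} works with pairs of nodes. It shows that the clustering is locally determined and that distant nodes never touch a common cluster. It combines these facts, by conditioning on the clustering, to factor joint exposure probabilities. It then splits the HT variance formula into near and far pairs, and finally bounds the covariance between the two arms.

We toss a treatment coin at every node before the clusters are formed. The whole experiment is then a function of $n$ independent variables, each of which affects only the terms of the estimator within two hops. Revealing these variables one at a time reduces the variance bound to one application of the Cauchy--Schwarz inequality, which serves for $\hat\mu(\one)$ and $\hat\tau$ alike.

\xhdr{Sources of the ideas}
The lower bound \eqref{eq:exposure} on exposure probabilities, with its one-line proof, is due to Ugander and Yin. Inequality \eqref{eq:drop} is an instance of the variance drop lemma of Madiman and Barron \cite[Lemma 2]{MB}, which has precursors in work of Hoeffding~\cite{H} and of Artstein, Ball, Barthe and Naor~\cite{ABBN}. We derive it in place, using the martingale increments familiar from the proof of the Efron--Stein inequality \cite[Section 3.1]{BLM}. Our contribution to this part is the observation that node coins put RGCR in the form that the lemma requires.

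\xhdr{Later work on network designs}
Jia, Kallus and Yu~\cite{JKY} extend RGCR to switchback experiments, quoting the pairwise lemma of~\cite{UY}. Kandiros, Pipis, Daskalakis and Harshaw~\cite{KPDH} replace the counting of dependent pairs by an operator norm analysis. They obtain the better rate $O(\lambda^*/n)$, where $\lambda^*$ is the spectral radius of the two-hop graph. Their design and estimator are different, so their theorem does not imply \eqref{eq:UY}. Minimax rates over all designs are studied in~\cite{KHS,KA}. We know of no earlier alternative proof of \eqref{eq:UY} and no earlier counterexample.

\xhdr{Paper roadmap}
Sections~\ref{sec:prelim} and~\ref{sec:design} set out the notation and the design. Section~\ref{sec:main} contains the entire short proof. Section~\ref{sec:complete} states the two results on complete randomization, which are proved in Appendix~\ref{app:proofs}, and Section~\ref{sec:conclusion} concludes.

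\section{Preliminaries}\label{sec:prelim}

\subsection{Networks and growth rates}
Let $G$ be an undirected graph on $V=\{1,\dots,n\}$ with maximum degree $\dmax$. Write $B_r(i)$ for the set of nodes at distance at most $r$ from $i$. The graph has \emph{restricted growth coefficient} $\kappa\ge1$ if $|B_{r+1}(i)|\le\kappa|B_r(i)|$ for all $i$ and all $r\ge1$. We use only the case $r=1$, through
\begin{equation}\label{eq:Delta}
\Delta:=\max_{i\in V}|B_2(i)|\le(\dmax+1)\kappa .
\end{equation}

\subsection{GATE estimation under full-neighborhood exposure}
Under an assignment $\bz\in\{0,1\}^n$, node $i$ has a fixed response $Y_i(\bz)$ that depends only on the restriction of $\bz$ to $B_1(i)$. The GATE is $\tau=\mu(\one)-\mu(\zero)$, where $\mu(\bz)=\frac1n\sum_iY_i(\bz)$. For a random assignment $\mathbf Z$ and $\bz\in\{\zero,\one\}$, let $E_i^{\bz}$ be the event that $\mathbf Z$ agrees with $\bz$ on $B_1(i)$. Its probability $\pi_i^{\bz}$ is the \emph{exposure probability}. When these probabilities are positive, the HT estimators
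\[
\hat\mu(\bz)=\frac1n\sum_{i=1}^n\frac{Y_i(\bz)\,\ind[E_i^{\bz}]}{\pi_i^{\bz}},
\qquad
\hat\tau=\hat\mu(\one)-\hat\mu(\zero)
\]
are unbiased by linearity of expectation.

\section{Randomized Graph Cluster Randomization}\label{sec:design}

\xhdr{Design}
In the \emph{1-hop-max} clustering of~\cite{UY}, the nodes draw independent priorities $X_v$, uniform on $(0,1)$. The \emph{center} $c(j)$ of a node $j$ is the node of highest priority in $B_1(j)$, and nodes with the same center form a cluster. Whole clusters are then treated, each with probability $p\in(0,1)$, in one of two ways.

Under \emph{independent randomization}, the clusters are treated independently.

Under \emph{complete randomization} with $p=1/2$, the clusters are listed by decreasing size. The first is paired with the second, the third with the fourth, and so on \cite[Section 3]{UY}. Independently in each pair, a fair coin selects the one cluster to be treated. A leftover cluster receives its own coin. Other values of $p$ are left to analogy in~\cite{UY}. For $p=a/b$ we cut the list into consecutive blocks of $b$, fill the last block with empty clusters, and independently treat a uniformly random $a$ members of each block.

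\xhdr{Analysis}
Exposure probabilities and variances are taken over both the clustering and the assignment.

\section{Theoretical properties under independent randomization}\label{sec:main}

Table~\ref{tab:summary} compares our bounds with those of~\cite{UY}. This section proves the first two rows.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
randomization & priorities & stated in~\cite{UY} & proved here\\
\midrule
independent & uniform & $(\dmax+1)^2\kappa^4/p$ & $(\dmax+1)^2\kappa^2/p$\\
independent & spectral weights & $\lambda^*(\dmax+1)\kappa^3/p$ & $\lambda^*(\dmax+1)\kappa/p$\\
complete & uniform & $(\dmax+1)^2\kappa^4/p$ (false) & $2(\dmax+1)^3\kappa^3/(p(1-p))$\\
\bottomrule
\end{tabular}
\caption{Upper bounds on $n\Var[\hat\mu(\one)]/\bar Y^2$ for RGCR with 1-hop-max clustering.}
\label{tab:summary}
\end{table}

\subsection{Variance of the estimators}

By \eqref{eq:Delta}, the following theorem implies both bounds in \eqref{eq:UY} for independent randomization.

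\begin{theorem}\label{thm:main}
For RGCR with 1-hop-max clustering and independent randomization, if all responses lie in $[-\bar Y,\bar Y]$, then
\[
\Var[\hat\mu(\one)]\le\frac{\bar Y^2\Delta^2}{np},
\qquad
\Var[\hat\tau]\le\frac{\bar Y^2\Delta^2}{n}\Big(\frac1p+\frac1{1-p}\Big).
\]
\end{theorem}

\begin{proof}
Give every node $v$ an independent Bernoulli$(p)$ coin $\xi_v$ and set $Z_j=\xi_{c(j)}$. Different clusters use different coins, so this is independent randomization. The pairs $\omega_v=(X_v,\xi_v)$ are independent, and those with $v\in B_2(i)$ determine $E_i^{\one}$ and $E_i^{\zero}$. If $i$ has the highest priority in $B_2(i)$, then all of $B_1(i)$ uses the coin $\xi_i$. Hence
\begin{equation}\label{eq:exposure}
\pi_i^{\one}\ge p/\Delta,\qquad \pi_i^{\zero}\ge(1-p)/\Delta .
\end{equation}

For a bounded function $W$ of $\omega_1,\dots,\omega_n$, put
$D_vW=\E[W\mid\omega_1,\dots,\omega_v]-\E[W\mid\omega_1,\dots,\omega_{v-1}]$.
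These martingale increments are orthogonal and sum to $W-\E W$, so $\Var[W]=\sum_v\E[(D_vW)^2]$. Suppose that each $W_i$ depends only on $(\omega_v)_{v\in B_2(i)}$. By independence, $D_vW_i=0$ unless $i\in B_2(v)$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:drop}
\Var\Big[\sum_iW_i\Big]
=\sum_v\E\Big[\Big(\sum_{i\in B_2(v)}D_vW_i\Big)^2\Big]
\le\sum_v|B_2(v)|\sum_{i}\E[(D_vW_i)^2]
\le\Delta\sum_i\Var[W_i].
\end{equation}

Take $W_i$ to be the $i$th term of $n\hat\mu(\one)$ or of $n\hat\tau$. In the first case $\E[W_i^2]\le\bar Y^2/\pi_i^{\one}$. In the second, $\E[W_i^2]\le\bar Y^2/\pi_i^{\one}+\bar Y^2/\pi_i^{\zero}$, because $E_i^{\one}$ and $E_i^{\zero}$ are disjoint. Substitute into \eqref{eq:drop}, apply \eqref{eq:exposure}, and divide by $n^2$.
\end{proof}

For fixed $p$ and $\bar Y$, the variance therefore vanishes whenever $\Delta=o(n^{1/2})$. This covers both convergence regimes of~\cite{UY}. Since $\Delta\le\dmax^2+1$, it also relaxes their condition $\kappa,\dmax=o(n^{1/6})$ to $\dmax=o(n^{1/4})$.

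\subsection{Weighted 1-hop-max clustering}

Ugander and Yin also state a node-by-node bound in terms of $|B_4(i)|$, and bounds for a weighted clustering \cite[Sections 4.1.4 and 4.2.3]{UY}. In the weighted clustering, $\PP[X_v\le x]=x^{w_v}$ on $[0,1]$ for given weights $w_v>0$. The weights are \emph{spectral} if $\sum_{j\in B_2(i)}w_j=\lambda^*w_i$ for every $i$. The same proof gives these results.

\begin{theorem}\label{thm:weighted}
Under independent randomization, with any positive weights and responses in $[-\bar Y,\bar Y]$,
\[
\Var[\hat\mu(\one)]\le\frac{\bar Y^2}{n^2}\sum_{i=1}^n\frac{\min\{\Delta,|B_4(i)|\}}{\pi_i^{\one}} .
\]
With spectral weights, both bounds of Theorem~\ref{thm:main} hold with $\lambda^*\Delta$ in place of $\Delta^2$.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:drop} does not need the priorities to be identically distributed. A nonzero term in its third expression has $v\in B_2(i)$, and then $B_2(v)\subseteq B_4(i)$. This gives the first claim. With spectral weights, $i$ has the highest priority in $B_2(i)$ with probability $\int_0^1w_ix^{\lambda^*w_i-1}\,dx=1/\lambda^*$. So \eqref{eq:exposure} holds with $\lambda^*$ in place of $\Delta$.
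\end{proof}

\section{The curse of pairing by size}\label{sec:complete}

We return to uniform priorities and write $\mathbf C$ for the clustering. For distant nodes $i$ and $j$, the treatment of complete randomization in \cite[Lemma B.6]{UY} reuses an identity from the independent case:
\[
\E\big[\PP[E_i^{\one}\mid\mathbf C]\,\PP[E_j^{\one}\mid\mathbf C]\big]=\pi_i^{\one}\pi_j^{\one}.
\]
Its proof requires $\PP[E_i^{\one}\mid\mathbf C]$ to depend only on the clustering near $i$. Under pairing by size, however, removing one cluster from the top of the list changes every pair below it. The next theorem shows that the conclusion fails along with the proof.

\begin{theorem}\label{thm:counter}
Consider complete randomization with $p=1/2$, any rule for ordering clusters of equal size, and responses $Y_i(\bz)=z_i$. Let $k\ge3$ be an integer, $M=2^k$, and $m=4kM$. For every $n\ge4Mm$ there is a graph on $n$ nodes with $\dmax=4m$, $\Delta=4m+1$ and $\kappa\le2$ on which
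\[
\Var[\hat\tau]=\Var[\hat\mu(\one)]\ge\frac{M^2m^3}{1000\,n^2}-1 .
\]
\end{theorem}

Take $n=\lceil m^{9/4}\rceil$ and let $k\to\infty$. The variance is $\Omega(m^{1/2}/\log^2m)$, while both bounds in \eqref{eq:UY} are $O(m^{-1/4})$. So \eqref{eq:UY} fails under complete randomization, even up to constant factors. The convergence claimed in~\cite{UY} for fixed $\kappa$ and $\dmax=o(n^{1/2})$ fails under that design as well.

The graph is a disjoint union of complete bipartite graphs of different sizes, together with one extra hub and some isolated nodes. (Connectivity is not a hypothesis of \eqref{eq:UY}.) Each bipartite graph usually splits into two large clusters that are paired with each other, so almost none of its nodes is exposed. Occasionally the hub turns the largest component into a single cluster. All the pairs then shift, and many nodes are exposed at once.

A bound with one more factor of $\Delta$ than Theorem~\ref{thm:main} does hold.

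\begin{theorem}\label{thm:complete}
Consider complete randomization with $p=a/b$, where clusters of equal size are listed in uniformly random order. If all responses lie in $[0,\bar Y]$, then for $\bz\in\{\zero,\one\}$,
\[
\Var[\hat\mu(\bz)]\le\frac{2\bar Y^2\Delta^3}{np(1-p)},
\qquad
\Var[\hat\tau]\le\frac{8\bar Y^2\Delta^3}{np(1-p)} .
\]
If instead the whole list is in uniformly random order and $n\ge\Delta^2/(1-p)$, both bounds hold with $\frac32\Delta^2$ in place of $\Delta^3$.
\end{theorem}

With $n=4Mm$, Theorem~\ref{thm:counter} gives variance $\Omega(\Delta^3/(n\log\Delta))$, so the exponent $3$ cannot be lowered for the sorted list. For fixed $p$, Theorem~\ref{thm:complete} retains the degree-only bound $O(\dmax^6/n)$ of~\cite{UY}. It also retains the order of \eqref{eq:UY} when $\kappa$ is proportional to $\dmax$.

\section{Conclusion}\label{sec:conclusion}

Under independent randomization, the RGCR estimator is a sum of local functions of independent node variables. Its variance bound follows from this fact and the exposure bound by one use of Cauchy--Schwarz. Sorting clusters by size destroys locality, and in the worst case it costs a further factor of $\Delta$, up to a logarithm.

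\begin{thebibliography}{99}\small
\bibitem{AS} P.~M. Aronow and C.~Samii. Estimating average causal effects under general interference, with application to a social network experiment. \emph{Ann. Appl. Stat.}, 11(4):1912--1947, 2017.
\bibitem{ABBN} S.~Artstein, K.~Ball, F.~Barthe, and A.~Naor. Solution of Shannon's problem on the monotonicity of entropy. \emph{J. Amer. Math. Soc.}, 17(4):975--982, 2004.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.
\bibitem{H} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19(3):293--325, 1948.
\bibitem{JKY} S.~Jia, N.~Kallus, and C.~L. Yu. Clustered switchback designs for experimentation under spatio-temporal interference. arXiv:2312.15574.
\bibitem{KHS} V.~Kandiros, C.~Harshaw, and F.~S\"avje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.
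\bibitem{KPDH} V.~Kandiros, C.~Pipis, C.~Daskalakis, and C.~Harshaw. The conflict graph design: Estimating causal effects under arbitrary neighborhood interference. arXiv:2411.10908, 2024.
\bibitem{KA} V.~Karwa and E.~M. Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560, 2026.
\bibitem{MB} M.~Madiman and A.~Barron. Generalized entropy power inequalities and monotonicity properties of information. \emph{IEEE Trans. Inform. Theory}, 53(7):2317--2329, 2007.
\bibitem{UKBK} J.~Ugander, B.~Karrer, L.~Backstrom, and J.~Kleinberg. Graph cluster randomization: Network exposure to multiple universes. In \emph{Proc. KDD}, 2013. arXiv:1305.6979.
\bibitem{UY} J.~Ugander and H.~Yin. Randomized graph cluster randomization. arXiv:2009.02297, 2020. Journal version: \emph{J. Causal Inference}, 2023, doi:10.1515/jci-2022-0014.
\end{thebibliography}

\appendix
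\section{Proofs}\label{app:proofs}

Both proofs concern complete randomization only. Section~\ref{sec:main} does not use them.

\subsection*{Proof of Theorem~\ref{thm:counter}}

\xhdr{The graph}
Put $g=4k$, so that $m=Mg$. For $t=1,\dots,M$, let $H_t$ be a complete bipartite graph whose two sides each have $s_t=m+tg$ nodes. Add to $H_M$ a hub adjacent to all of its $4m$ nodes. The disjoint union of the $H_t$ has $3Mm+m+1\le4Mm$ nodes, and we add isolated nodes to reach $n$. Every 2-ball is a whole component, and every 1-ball is at least half of its component. Thus $\kappa\le2$, $\dmax=4m$ and $\Delta=4m+1$.

\xhdr{The clusters}
Let $F$ be the event that the hub has the highest priority in $H_M$. Then $\PP[F]=1/(4m+1)$, and on $F$ the component $H_M$ is a single cluster.

If $t<M$, or if $F$ fails, the top node $u$ of $H_t$ lies in one of the two sides, say $S$. Let $v$ be the top node of $H_t\setminus S$. Call the nodes of $S$ that outrank $v$ \emph{leaders}, and let $J_t$ be their number. On $F$, set $J_M=0$. The clusters of $H_t$ are:
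\begin{itemize}
\item a \emph{first cluster} $\{u\}\cup(H_t\setminus S)$, with center $u$ and size $s_t+1$ (or $s_t+2$ if $t=M$);
\item a \emph{second cluster}, with center $v$, formed by the $s_t-J_t$ non-leaders in $S$, if there are any;
\item a singleton for each leader other than $u$.
\end{itemize}
Reveal the nodes of $H_t$ in decreasing priority. As long as all revealed nodes lie in $S$, fewer than half of the remaining nodes do. Hence $\PP[J_t\ge j]\le2^{1-j}$ for $j\ge1$, and $\E[J_t]\le2$.

Let $\Gamma$ be the event that $J_t\le g-2$ for every $t$. Since $16k\le4^k$ for $k\ge3$,
\[
\PP[\Gamma^c]\le M2^{2-g}=4/M^3\le1/m .
\]
The same bound holds conditionally on $F$, which is independent of the priorities outside $H_M$.

On $\Gamma$, the non-singleton clusters of $H_t$ have at least $s_t-g+2\ge m$ nodes. For $t\ge2$, those of $H_{t-1}$ have at most $s_t-g+1$ nodes. So, whatever the rule for ties, the sorted list begins with the non-singleton clusters of $H_M$, continues with the two of $H_{M-1}$, and so on down to $H_1$.

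\xhdr{Exposure is rare}
Fix $t<M$ and $i\in H_t$. On $\Gamma\setminus F$, an even number of clusters precede those of $H_t$. Its first and second clusters are therefore paired and receive opposite treatments. The 1-ball of every non-leader of $H_t$ meets both clusters, so only leaders can be exposed. By symmetry, $i$ is a leader with probability $\E[J_t]/(2s_t)\le1/m$. Therefore
\[
\pi_i^{\one}\le\PP[\Gamma^c]+\PP[F]+1/m\le3/m .
\]

\xhdr{Exposure is simultaneous}
On $\Gamma\cap F$, an odd number of clusters precede those of $H_t$, for every $t<M$. Its first and second clusters then lie in different pairs, and both are treated with probability $1/4$. In that case every node of the second cluster is exposed to treatment. Thus
\[
\E[\hat\mu(\one)\mid\Gamma\cap F]\ge\frac{M-1}{n}\cdot\frac m4\cdot\frac m3,
\qquad
\PP[\Gamma\cap F]\ge\frac{1-1/m}{4m+1}\ge\frac1{5m}.
\]
By Jensen's inequality and $M\ge8$,
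\[
\E[\hat\mu(\one)^2]\ge\frac{(M-1)^2m^3}{720\,n^2}\ge\frac{M^2m^3}{1000\,n^2}.
\]
The argument for \eqref{eq:exposure} needs only that each cluster be treated with probability $p$, so all exposure probabilities are positive. Hence $\E[\hat\mu(\one)]=1$ and $\hat\mu(\zero)=0$, and the theorem follows. \qed

\subsection*{Proof of Theorem~\ref{thm:complete}}

Scale so that $\bar Y=1$. It suffices to treat $\hat\mu(\one)$. Indeed, replacing $a$ by $b-a$ handles $\hat\mu(\zero)$, and $\Var[\hat\tau]\le2\Var[\hat\mu(\one)]+2\Var[\hat\mu(\zero)]$.

Each cluster is treated with probability $p$, so \eqref{eq:exposure} still holds and $\alpha_i:=Y_i(\one)/\pi_i^{\one}$ lies in $[0,\Delta/p]$. Let $T=\sum_i\alpha_i\ind[E_i^{\one}]=n\hat\mu(\one)$, so that $\E[T]\le n$. Let $T^\circ$ be the same sum, with the same coefficients and the same clustering, but with the clusters treated independently. We compare $T$ with $T^\circ$.

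\xhdr{Conditioning on the list}
Let $L$ be the ordered list of clusters, let $\cA_i$ be the set of clusters that meet $B_1(i)$, and let $k_i=|\cA_i|$. Given $L$, a set $\cA$ of clusters with $\ell_\beta$ members in block $\beta$ is entirely treated with probability
\[
q(\cA)=\prod_\beta\ \prod_{t=0}^{\ell_\beta-1}\frac{\max\{a-t,0\}}{b-t}.
\]
The factors are nonincreasing in $t$ and lie between $p\max\{1-t/a,0\}$ and $p$. Hence $q(\cA\cup\cA')\le q(\cA)q(\cA')$ for disjoint $\cA$ and $\cA'$, and
\begin{equation}\label{eq:deficit}
0\le p^{|\cA|}-q(\cA)\le p^{|\cA|}\,h(\cA)/a,
\end{equation}
where $h(\cA)=\sum_\beta\binom{\ell_\beta}{2}$ counts the pairs in $\cA$ that share a block.

Consider the covariance of $\ind[E_i^{\one}]$ and $\ind[E_j^{\one}]$ given $L$. Under independent treatment it equals $p^{|\cA_i\cup\cA_j|}(1-p^{|\cA_i\cap\cA_j|})$. Under complete randomization it is at most $0$ if $\cA_i$ and $\cA_j$ are disjoint, and at most $p^{|\cA_i\cup\cA_j|}$ otherwise. Since the $\alpha_i$ are nonnegative,
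\[
\Var[T\mid L]\le\Var[T^\circ\mid L]/(1-p).
\]

Next let $Q=\E[T\mid L]$, $Q^\circ=\E[T^\circ\mid L]$ and $r=\E[Q^\circ-Q]$. By \eqref{eq:deficit} we have $0\le Q\le Q^\circ$, so
\[
\Var[Q]\le\E[QQ^\circ]-(\E Q)^2=\Cov[Q,Q^\circ]+r\,\E Q\le\tfrac12\Var[Q]+\tfrac12\Var[Q^\circ]+rn .
\]
Thus $\Var[Q]\le\Var[Q^\circ]+2rn$, and the law of total variance gives
\begin{equation}\label{eq:compare}
\Var[T]\le\frac{\Var[T^\circ]}{1-p}+2rn .
\end{equation}

\xhdr{Bounding $r$}
Fix the clustering $\mathbf C$. The list is shuffled within classes of clusters. These are the size classes if the list is sorted, and a single class otherwise. Their number is at most $\sigma$, where $\sigma=\Delta$ in the first case and $\sigma=1$ in the second. If $N_A$ is the number of clusters in the class of $A$, then $\sum_A1/N_A\le\sigma$.

Two distinct clusters $A$ and $A'$ share a block with probability at most $b/N_A$. To see this, condition on the position of $A'$. The probability is at most $(b-1)/N_A$ if their classes differ, and at most $\min\{1,(b-1)/(N_A-1)\}\le b/N_A$ if their classes agree. By \eqref{eq:deficit} and the inequality $jp^j\le p+\dots+p^j\le p/(1-p)$,
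\[
\E[p^{k_i}-q(\cA_i)\mid\mathbf C]
\le\frac{p^{k_i}}{a}\cdot\frac{k_i-1}{2}\sum_{A\in\cA_i}\frac b{N_A}
\le\frac{p}{2(1-p)}\sum_{A\in\cA_i}\frac1{N_A}.
\]
A cluster with center $v$ belongs to $\cA_i$ only if $i\in B_2(v)$, hence for at most $\Delta$ nodes $i$. Multiplying by $\alpha_i\le\Delta/p$, summing over $i$, and averaging over $\mathbf C$, we obtain
\[
r\le\frac{\sigma\Delta^2}{2(1-p)} .
\]

\xhdr{Combining the bounds}
Inequality \eqref{eq:drop} applies to $T^\circ$ and gives $\Var[T^\circ]\le\Delta\sum_i\alpha_i^2\,\E[p^{k_i}]$.

For the sorted list, $k_i\ge1$ gives $\Var[T^\circ]\le n\Delta^3/p$. By \eqref{eq:compare} with $\sigma=\Delta$,
\[
\Var[T]\le\frac{n\Delta^3}{p(1-p)}+\frac{n\Delta^3}{1-p}\le\frac{2n\Delta^3}{p(1-p)} .
\]

For the uniformly random list, $\sigma=1$, and the hypothesis on $n$ gives $r\le n/2$. Hence
\[
\Var[T^\circ]\le\frac{\Delta^2}{p}\,\E[T^\circ]\le\frac{\Delta^2}{p}(n+r)\le\frac{3n\Delta^2}{2p},
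\]
and \eqref{eq:compare} gives $\Var[T]\le3n\Delta^2/(p(1-p))$. Dividing by $n^2$ completes the proof in both cases. \qed

\end{document}
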